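# Exponentially Long Transients and Permanent Deadlocks in the Bandwagon Bias Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandwagon bias model of De Pasquale and Valcher, $N$ agents with opinions on $m$ topics either reach structural balance in finitely many steps or see their opinions fade to zero. With one topic a single step suffices, and simulations suggest that with several topics balance is fast and almost sure. We show that two topics can already require exponential time. For infinitely many $N$ there are integer initial opinions, of size at most $2N^2$, that reach balance, but only after more than $2^{cN}$ steps, where $c>0$ is an absolute constant. Conversely, for two topics and integer opinions of polynomial size, if no appraisal is ever zero then the appraisal network is constant after $2^{{\rm poly}(N)}$ steps. We also show that balance is not almost sure in general. It fails on an open set of initial conditions whenever $m\ge3$ and $N\ge3$, and whenever $m=2$ and $N$ does not divide $2048$. It is almost sure for $m=2$ when $N$ divides $8$.

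**Keywords:** Opinion dynamics, homophily, structural balance, convergence time, eigenvalue gaps.

## 1. Introduction

Structural balance theory describes signed networks that split into at most two internally friendly and mutually hostile factions [5]. On a fixed connected signed network, balance decides whether opinions polarize or vanish [2]. Liu et al. [11] let the network respond to the opinions: agents appraise each other by comparing their views on several topics, and then average those views using the appraisals as weights. De Pasquale and Valcher [7] proposed a version that keeps only the signs of the appraisals, and the same mechanism was later combined with Friedkin–Johnsen dynamics [8].

The main result of [7] is a dichotomy: either the network becomes complete and balanced after finitely many steps, or all opinions tend to zero. On the basis of Monte Carlo experiments, [7] also reports that the number of steps is small and states that the second alternative has measure zero. We are not aware of any proved bound on the number of steps for two or more topics.

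For other state-dependent networks, convergence time has been studied at length. It is polynomial for the Hegselmann–Krause model [4], with a recent cubic lower bound [14], and it can be enormous for flocking models [6]. The model of [7] looks like a good candidate for fast convergence. Generically everybody listens to everybody, so there is no bottleneck, and with two topics we will see that the network then changes fewer than $N$ times.

We therefore ask: *how long can a complete appraisal network stand still before it moves on to balance?* Our answers are the following.

- With two topics it can stand still for more than $2^{cN}$ steps, starting from integer opinions of size at most $2N^2$ (Theorem 8). This holds for at least one $N$ in every sufficiently large interval $[N_0,2N_0]$. The standstill survives any change of the initial opinions by at most one unit.
- With two topics, integer opinions bounded by $B$, and no zero appraisals, all changes occur within $\exp(O(N^5\log N))\log B$ steps (Theorem 10). Within this class, and for $B$ polynomial in $N$, the worst case is thus exponential in a power of $N$.
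- The standstill can last forever on an open set of initial conditions. With three or more topics this happens exactly when $N\ge3$. With two topics it happens for every $N$ that does not divide $2048$, and not for $N=1,2,4,8$ (Theorem 13). The measure-zero statement of [7] is therefore false in general.

These phenomena are governed by the gap between the two largest eigenvalues of the appraisal matrix. Sign patterns of planar vectors are known to come from odd regular polygons. They appear in the classification of Frankl and Füredi [9], and Basso [3] used their weighted spectra to compute a projection constant. Their eigenvectors solve a periodic three-term recurrence, of the kind associated with frieze patterns [12].

Exponentially small gaps are classical for integer tridiagonal matrices, where they come from two weakly coupled ends [13]. Abrams et al. [1] obtain smaller gaps for nonsymmetric matrices, both explicitly and by a pigeonhole argument. These constructions do not apply here. Our matrix must have all entries $\pm1$, the gap must be at the top of its spectrum, and the matrix must be the sign pattern of the opinions formed by its own two leading eigenvectors. The gap must also be nonzero, with a prescribed sign. We meet these requirements by inserting an almost invisible defect into a symmetric network, and we use a non-archimedean argument to show that the defect is not completely invisible.

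Section 2 describes the appraisal networks that arise with two topics. Section 3 proves the bounds on the convergence time, Section 4 treats permanent deadlocks, and Section 5 concludes. Two technical lemmas are in the Appendix.

**Notation.** The function ${\rm sgn}$ acts entrywise. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. A sign matrix is *balanced* if it equals $\mathbf p\mathbf p^\top$ with $\mathbf p\in\{-1,1\}^N$. The constants in $O(\cdot)$ are absolute, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. A dot denotes the derivative with respect to $\mu$. Finally,
$$
\mathbf E(x):=\begin{bmatrix}x&-1\\1&0\end{bmatrix},\qquad \mathbf J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

## 2. The model: polygonal networks and their spectra

The opinion matrix $\mathbf Y(t)\in\mathbb R^{N\times m}$ has rows $\mathbf y_i(t)$, which are nonzero at time $0$. The model of [7] is
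$$
\mathbf X(t+1)={\rm sgn}\big(\mathbf Y(t)\mathbf Y(t)^\top\big),\qquad \mathbf Y(t+1)=\frac1N\mathbf X(t+1)\mathbf Y(t). \tag{1}
$$
No row ever vanishes, because $N\langle \mathbf y_i(t+1),\mathbf y_i(t)\rangle=\sum_j|\langle \mathbf y_i(t),\mathbf y_j(t)\rangle|>0$.

The *balance time* $T$ is the first $t\geq1$ at which $\mathbf X(t)$ is balanced, and $T=\infty$ if there is none. By [7], the state is constant from time $T$ on if $T<\infty$, and $\mathbf Y(t)\to0$ otherwise.

A trajectory is *tie-free* if no $\mathbf X(t)$ has a zero entry. Two agents are *twins* at time $t$ if their rows in $\mathbf X(t)$ are equal or opposite.

**Definition 1 (Polygonal network).** Let $q=2r+1\ge3$ and $\varphi:=\frac\pi2-\frac\pi{2q}=\frac{r\pi}{q}$. Let $\mathbf S$ be the $q\times q$ matrix
$$
S_{kl}:={\rm sgn}\cos\big((k-l)\varphi\big),\qquad 0\le k,l\le q-1 .
$$
Thus $S_{kl}=1$ if $|k-l|\equiv0,1\pmod 4$, and $S_{kl}=-1$ otherwise. A matrix $\mathbf X$ is *polygonal with weights* $w_0,\dots,w_{q-1}\ge1$ if the agents can be divided into classes of these sizes, and given signs $\sigma_i$, so that $X_{ij}=\sigma_i\sigma_jS_{kl}$ whenever $i$ is in class $k$ and $j$ is in class $l$.

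Extend the weights periodically, and extend vectors $\mathbf x\in\mathbb C^q$ by $x_{k+q}=(-1)^rx_k$. Put $\mathbf W:={\rm diag}\{w_k\}$ and $(\mathbf C\mathbf x)_k:=x_{k-1}+x_{k+1}$. The sign pattern of $\mathbf S$ gives $\mathbf C\mathbf S=2\mathbf I$. In particular $\mathbf S$ is invertible, and a polygonal matrix is unbalanced.

The nonzero eigenvalues of $\mathbf X$ are those of $\mathbf S\mathbf W$. They are the numbers $2/\mu$, where $\mu$ is a root of $\det(\mathbf C-\mu\mathbf W)$. We call these roots *characteristic values*. The corresponding eigenvectors solve
$$
x_{k+1}=\mu w_kx_k-x_{k-1},\qquad x_{k+q}=(-1)^rx_k. \tag{2}
$$
For a word $V=v_1\cdots v_j$ of weights, define the transfer matrix $\Phi_V(\mu):=\mathbf E(\mu v_j)\cdots\mathbf E(\mu v_1)$. A characteristic value is multiple exactly when the transfer matrix over one period equals $(-1)^r\mathbf I$.

**Lemma 2 (Recognizing the pattern).** *Let $\mathbf y_0,\dots,\mathbf y_q\in\mathbb R^2$ be nonzero. Suppose that the counterclockwise angle from $\mathbf y_k$ to $\mathbf y_{k+1}$ is $\frac\pi2-\varepsilon_k$, where $\varepsilon_k>0$ and $\sum_{k=0}^{q-1}\varepsilon_k=\frac\pi2$. Then, for $0\le k,l\le q-1$,*
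$$
S_{kl}\langle\mathbf y_k,\mathbf y_l\rangle\ge\|\mathbf y_k\|\|\mathbf y_l\|\sin(\min_j\varepsilon_j).
$$

*Proof.* For $k<l$ the angle from $\mathbf y_k$ to $\mathbf y_l$ is $(l-k)\frac\pi2-s$, with $\min_j\varepsilon_j\le s\le\frac\pi2-\min_j\varepsilon_j$. ∎

The first assertion of the next lemma is essentially known (see [9] and [3, Section 4.1]). We prove it because the second assertion needs the cyclic order.

**Lemma 3 (Few changes).** *On a tie-free trajectory with $m=2$, every $\mathbf X(t)$ is balanced or polygonal, and $\mathbf X(t)$ changes at most $N-1$ times.*

*Proof.* Let $q$ be the number of twin classes of $\mathbf X(t)$. If $q=1$, then $\mathbf X(t)$ is balanced and never changes again. Let $q\ge2$, and choose one agent from each class. List their opinions at time $t-1$, together with the opposite vectors, counterclockwise as $\mathbf v_i$, with $\mathbf v_{i+q}=-\mathbf v_i$.

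Since $\mathbf v_i$ and $\mathbf v_{i+1}$ come from different classes, some agent's opinion has inner products of opposite signs with them. We may take this agent to be a chosen one. Hence each of the $2q$ gaps between consecutive vectors contains a ray perpendicular to some $\mathbf v_j$. There are $2q$ such rays, so the rays and the vectors alternate.

Suppose that the open quarter-plane following $\mathbf v_i$ contains $r$ of the vectors. Then the open quarter-plane preceding $\mathbf v_i$ contains $r$ of the rays and, by alternation, $r$ of the vectors. Thus $q=2r+1$, and
$$
\langle\mathbf v_i,\mathbf v_j\rangle>0\iff j-i\in\{-r,\dots,r\}\pmod{2q}. \tag{3}
$$
This is also the sign pattern of the vectors at angles $i\pi/q$. Taking $\mathbf v_0,\mathbf v_r,\dots,\mathbf v_{(q-1)r}$ shows that $\mathbf X(t)$ is polygonal.

Twins at time $t$ have equal or opposite opinions at time $t$, so they remain twins. It is now enough to show that $\mathbf X(t+1)=\mathbf X(t)$ if the number of classes does not drop. Up to the factor $1/N$, the update sends $\mathbf v_i$ to
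$$
\mathbf v_i'=\sum_j{\rm sgn}\langle\mathbf v_i,\mathbf y_j(t-1)\rangle\,\mathbf y_j(t-1).
$$
This is the vertex at which $\langle\mathbf v_i,\cdot\rangle$ is largest on the centrally symmetric convex polygon $\sum_j[-\mathbf y_j(t-1),\mathbf y_j(t-1)]$. If no classes merge, these vertices are distinct, and so they occur in the same cyclic order as the $\mathbf v_i$. By (3), they have the same sign pattern. ∎

## 3. Convergence in an exponential number of steps

### 3.1. A family of weights

Fix $M:=10^9+1$. All that matters is that $M$ is large, odd, and not divisible by $3$. Let $n$ be large, and consider the alphabets
$$
\Sigma_1:=\{M,M+2\},\qquad\Sigma_2:=\{M+4,M+6\}.
$$
A *code word* is a word $A=v_1v_1v_2v_2\cdots v_{2n}v_{2n}$ with $v_1,\dots,v_n\in\Sigma_1$ and $v_{n+1},\dots,v_{2n}\in\Sigma_2$. There are $4^n$ code words, each of length $4n$.

A bar denotes reversal. Given $A$, form the concatenations
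$$
V:=A\,(M)\,A\,(M+2)\,A,\qquad w(A):=\big((M)\,V\,\bar V\big)^5,
$$
and index the letters of $w(A)$ from $0$. These weights have period $h:=24n+5$ and total length $q=5h\equiv1\pmod4$. In particular $r$ is even.

The positions $1,\dots,r$ read $V\bar V(M)V\bar V(M)V$. They contain nine designated copies of $A$, which start just after the positions
$$
j+ih,\qquad j\in\{0,\,4n+1,\,8n+2\},\quad i\in\{0,1,2\}. \tag{4}
$$
We call a weight vector *admissible* if it is $w(A)$, or if it is obtained from $w(A)$ by replacing one of these nine copies with a code word $A'$, and its mirror image under $k\mapsto-k$ with $\bar A'$. Admissible weights are odd, lie in $[M,M+6]$, and satisfy
$$
w_0=M,\qquad w_{-k}=w_k,\qquad\Big|\sum_{j=1}^k(-1)^j(w_j-M)\Big|\le26\quad(1\le k\le q). \tag{5}
$$
Indeed, complete doubled letters cancel, an incomplete pair contributes at most $6$, and the ten single letters $M+2$ contribute at most $20$.

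Put $\omega:=2\sin\frac\pi{2q}$ and $\mathcal I:=[\frac\omega{M+6},\frac\omega M]$. For $\mu\in\mathcal I$ we have $\mu\sum_kw_k\le4$. Since $\|\mathbf E(x)\|\le1+|x|$, the transfer matrix of any subword of length at most $q$ satisfies
$$
\Phi^{\pm1}=O(1),\qquad\dot\Phi=O(q),\qquad\ddot\Phi=O(q^2)\qquad(0\le\mu\le2\omega/M). \tag{6}
$$

**Lemma 4 (The two leading values).** *Admissible weights have exactly two characteristic values in $\mathcal I$, counted with multiplicity. One, $\mu_e$, has an even eigenvector ($x_{-k}=x_k$), and the other, $\mu_o$, has an odd eigenvector. All the others have modulus at least $2\omega/(M+6)$.*

*For $w(A)$ the two values coincide. Their common value $\mu(A)$ has a complex eigenvector $\mathbf z$ with $z_{k+h}=e^{2\pi{\rm i}/5}z_k$ and $z_{-k}=\bar z_k$.*

*Proof.* Here $\mathbf C$ is the adjacency matrix of the $q$-cycle. It has the double eigenvalue $\omega$, with eigenvectors $e^{\pm{\rm i}k\varphi}$. Its other eigenvalues have modulus at least $2\sin\frac{3\pi}{2q}\ge2\omega$.

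By Ostrowski's theorem [10, Theorem 4.5.9], the ordered eigenvalues of $\mathbf W^{-1/2}\mathbf C\mathbf W^{-1/2}$ are those of $\mathbf C$ multiplied by factors in $[\frac1{M+6},\frac1M]$. The same holds on every subspace invariant under $\mathbf C$ and $\mathbf W$. Applying this to the even and to the odd vectors proves the first part.

For $w(A)$, the subspace $\{x_{k+h}=e^{2\pi{\rm i}/5}x_k\}$ is also invariant. Since $h\varphi\equiv2\pi/5\pmod{2\pi}$, it contains $e^{{\rm i}k\varphi}$ and not $e^{-{\rm i}k\varphi}$. It therefore contains exactly one line of eigenvectors with characteristic value in $\mathcal I$, and complex conjugation gives a second such line. The first line is preserved by the antilinear involution $(z_k)\mapsto(\bar z_{-k})$, so it contains a nonzero fixed vector. ∎

We want two code words whose transfer matrices are extremely close but different. Closeness will come from counting. The next lemma ensures that there are enough different matrices to count.

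**Lemma 5 (Many distinct transfer matrices).** *The map $A\mapsto\big(\mu(A),\Phi_A(\mu(A))\big)$ takes at least $2^n$ values.*

*Proof.* We show that each value $(\mu,\Phi)$ has at most $2^n$ preimages.

The number $\mu$ is a root of an integer polynomial $\det(\mathbf C-x\mathbf W)$. This polynomial has odd leading coefficient $-\prod_kw_k$, and all its roots are nonzero and of modulus at most $2/M<1$. Hence the product of the conjugates of $\mu$ is not an integer, and $\mu$ is not an algebraic integer. There are thus a prime $\ell$ and an extension $|\cdot|_\ell$ of the $\ell$-adic absolute value to $\mathbb Q(\mu)$ such that $|\mu|_\ell>1$. The prime $\ell$ is odd because the leading coefficient is odd.

Each letter of $\Sigma_1$ is coprime to each letter of $\Sigma_2$. So in one of the two alphabets, call it $\Sigma$, neither letter is divisible by $\ell$. We claim that the half of $A$ written in $\Sigma$ is determined by $\Phi$ and by the other half.

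These data determine the transfer matrix of the half in question, say $u_1\cdots u_{2n}$. The ratio of the two entries of its first column is $\rho_{2n}$, where
$$
\rho_1=\mu u_1,\qquad\rho_j=\mu u_j-1/\rho_{j-1}.
$$
By induction $|\rho_j|_\ell=|\mu|_\ell>1$, and therefore $|\rho_j-\mu u_j|_\ell<1$. The two letters of $\Sigma$ differ by $2$, and $|2\mu|_\ell>1$. Hence $\rho_j$ determines $u_j$, and then $\rho_{j-1}$ if $j>1$. This proves the claim. The other half can be chosen in $2^n$ ways. ∎

### 3.2. An exponentially small gap

**Proposition 6 (Small gap of prescribed sign).** *For all large $n$ there are admissible weights with*
$$
0<\mu_o-\mu_e=O(\eta),\qquad\eta:=q^22^{-n/9}.
$$

*Proof.* **Step 1: choice of the defect.** Choose $2^n$ code words with distinct values in Lemma 5. By (6), the points $(\mu,\Phi_A(\mu),q^{-1}\dot\Phi_A(\mu))$, evaluated at $\mu=\mu(A)$, lie in a bounded subset of $\mathbb R^9$. Two of them, corresponding to $A$ and $A'$, are therefore within $O(2^{-n/9})$ of each other. Put $\mu_0:=\mu(A)$. By (6) again,
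$$
\Phi_{A'}(\mu_0)-\Phi_A(\mu_0)=O(\eta),\qquad\dot\Phi_{A'}(\mu_0)-\dot\Phi_A(\mu_0)=O(\eta). \tag{7}
$$
Let $\mathbf D:=\Phi_A(\mu_0)^{-1}\Phi_{A'}(\mu_0)-\mathbf I$ and $\delta:=\|\mathbf D\|=O(\eta)$.

We claim that $\delta>0$. With $\mathbf P={\rm diag}\{1,-1\}$ we have $\Phi_{\bar A}=\mathbf P\Phi_A^\top\mathbf P$. So if $\mathbf D=0$, then $w(A')$ and $w(A)$ have the same transfer matrix over a period at $\mu_0$, namely $\mathbf I$. Lemma 4 then gives $\mu(A')=\mu_0$. Thus $A$ and $A'$ have the same value in Lemma 5, contrary to their choice.

**Step 2: frames.** Write the eigenvector of Lemma 4 as $\mathbf z=\mathbf f+{\rm i}\mathbf g$, with $\mathbf f$ even and $\mathbf g$ odd. Set
$$
\mathbf F_k:=\begin{bmatrix}f_{k+1}&g_{k+1}\\f_k&g_k\end{bmatrix}=\mathbf E(\mu_0w_k)\mathbf F_{k-1},\qquad\Gamma_k:=\mathbf F_k\mathbf F_k^\top .
$$
The vectors $\mathbf f$ and $\mathbf g$ are independent. After scaling $\mathbf z$, and conjugating it if necessary, we may assume $\det\mathbf F_k=1$. Then
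$$
\mathbf F_k\mathbf J\mathbf F_k^{-1}=\Gamma_k\mathbf J,\qquad\mathbf F_{k+h}=\mathbf F_k\mathbf R, \tag{8}
$$
where $\mathbf R$ is the rotation by $\pm2\pi/5$.

The matrix $\mathbf F_k\mathbf R\mathbf F_k^{-1}$ is a transfer matrix, so it is $O(1)$. By (8), $\Gamma_k=O(1)$, and hence $\mathbf F_k^{\pm1}=O(1)$.

Shifting the index by $h$ multiplies $\sum_kw_kz_k^2$ by $e^{\pm4\pi{\rm i}/5}$, so this sum over a period $q$ vanishes. Consequently
$$
\sum_{k=0}^{q-1}w_kf_k^2=\sum_{k=0}^{q-1}w_kg_k^2=:2s,\qquad s\asymp q. \tag{9}
$$

**Step 3: effect of the defect.** Let $j$ be one of the positions (4). Let $w'$ be the admissible weights obtained by placing $A'$ just after position $j$. Define
$$
\mathbf Z(\mu):=\mathbf F_r^{-1}\,\Phi_{w'_1\cdots w'_r}(\mu)\begin{bmatrix}\mu Mf_0/2&g_1\\f_0&0\end{bmatrix}.
$$
The two columns of the last matrix are the initial data $(x_1,x_0)$ of an even and of an odd solution of the recurrence in (2). The even solution is $q$-periodic exactly when $x_{r+1}=x_r$, and the odd one exactly when $x_{r+1}=-x_r$. The columns of $\mathbf F_r$ are nonzero multiples of $(1,1)^\top$ and $(1,-1)^\top$. Therefore the even characteristic values of $w'$ are the zeros of $Z_{21}$, and the odd ones are the zeros of $Z_{12}$.

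At $\mu_0$ we have
$$
\mathbf Z(\mu_0)=\mathbf I+\Delta_j,\qquad\Delta_j:=\mathbf F_j^{-1}\mathbf D\mathbf F_j .
$$
Without the defect, the derivative of $\mathbf Z$ at $\mu_0$ would be
$$
\sum_{k=0}^r w_k\begin{bmatrix}f_kg_k&g_k^2\\-f_k^2&-f_kg_k\end{bmatrix},
$$
with the term $k=0$ halved. By (9), its $(2,1)$ entry is $-s$ and its $(1,2)$ entry is $s$. By (6) and (7), the defect changes this derivative by $O(q\eta)$. For $|x|=O(\delta/q)$ we obtain
$$
Z_{21}(\mu_0+x)=[\Delta_j]_{21}-sx+O(\eta\delta),\qquad Z_{12}(\mu_0+x)=[\Delta_j]_{12}+sx+O(\eta\delta).
$$
By the intermediate value theorem, each of these functions has a zero in that range. By Lemma 4, these zeros are the values $\mu_e$ and $\mu_o$ of $w'$. Hence
$$
s\,(\mu_o-\mu_e)=-[\Delta_j]_{12}-[\Delta_j]_{21}+O(\eta\delta). \tag{10}
$$
This is $O(\eta)$ for every $j$. It remains to choose $j$ so that it is positive.

**Step 4: choice of the position.** Since $\det(\mathbf I+\mathbf D)=1$, we have ${\rm tr}\,\mathbf D=O(\delta^2)$. Write
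$$
\Delta_j=t_j\mathbf J+\mathbf H_j+O(\delta^2)\mathbf I,
$$
with $\mathbf H_j$ symmetric and traceless. Let $j_0=0$, $j_1=4n+1$, $j_2=8n+2$, and define $\theta$ by
$$
\theta\delta=\max_i\|\mathbf H_{j_i}\|+\delta^2.
$$
We show that $\theta\ge c_1/q$ for an absolute constant $c_1>0$.

We may assume that $\theta$ is below a small constant. By (8),
$$
\mathbf D=t_{j_i}\Gamma_{j_i}\mathbf J+O(\theta\delta),\qquad i=0,1,2.
$$
Thus $|t_{j_i}|\asymp\delta$, and the three matrices $t_{j_i}\Gamma_{j_i}$ agree up to $O(\theta\delta)$. The matrices $\Gamma_{j_i}$ are bounded, positive definite, and of determinant one, so they agree up to $O(\theta)$.

Put $\mathbf G:=\Phi_A(\mu_0)\Gamma_{j_0}\Phi_A(\mu_0)^\top$, so that $G_{11}\asymp1$. The first two copies of $A$ in $V$ are followed by the letters $M$ and $M+2$, respectively. Therefore
$$
[\Gamma_{j_1}]_{12}=\mu_0MG_{11}-G_{12},\qquad[\Gamma_{j_2}]_{12}=\mu_0(M+2)G_{11}-G_{12}+O(\theta).
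$$
Subtracting gives $\mu_0=O(\theta)$. Since $\mu_0\asymp1/q$, the claim follows.

As $\delta=o(1/q)$, some $j\in\{j_0,j_1,j_2\}$ has $\|\mathbf H_j\|\ge c_1\delta/(2q)$. By (8), $\mathbf H_{j+ih}=\mathbf R^{-i}\mathbf H_j\mathbf R^i$. So, for some angle $\psi$,
$$
[\Delta_{j+ih}]_{12}+[\Delta_{j+ih}]_{21}=2\|\mathbf H_j\|\cos(\psi\pm4\pi i/5),\qquad i=0,1,2.
$$
These three angles leave no gap larger than $4\pi/5$ on the circle. One of the cosines is therefore at most $-\cos(2\pi/5)$. At that position the main term of (10) is at least a positive constant times $\delta/q$, which exceeds the error $O(\eta\delta)$. ∎

For the rest of the construction we fix these weights. Let $\mathbf a$ be the even eigenvector for $\mu_e$ with $a_0=1$, and let $\mathbf b$ be the odd eigenvector for $\mu_o$ with $b_1=1$. The next lemma, proved in the Appendix, says that these two eigenvectors generate the network they come from.

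**Lemma 7 (Self-consistency).** *For large $n$, the vectors $\mathbf y_k^*:=(a_k,b_k)$ satisfy, uniformly for $0\le k,l\le q-1$,*
$$
\|\mathbf y^*_k\|=1+o(1),\qquad S_{kl}\langle\mathbf y^*_k,\mathbf y^*_l\rangle\ge\frac1{2q}.
$$

### 3.3. The convergence time

**Theorem 8 (Main theorem).** *There is $c>0$ such that, for every sufficiently large $N_0$, there are $N\in[N_0,2N_0]$ and $\mathbf Y_0\in\mathbb Z^{N\times2}$, with entries of modulus at most $2N^2$, that have the following properties.*

*i) The trajectory from $\mathbf Y_0$ is tie-free, and its balance time satisfies $2^{cN}<T<\infty$.*

*ii) There is an unbalanced matrix $\mathbf X^*$ such that $\mathbf X(t)=\mathbf X^*$ for $1\le t\le2^{cN}$, for every real $\mathbf Y(0)$ whose entries differ from those of $\mathbf Y_0$ by at most $1$.*

*Proof.* Take the least $n$ with $Mq\ge N_0$, and the weights of Proposition 6. Then $N:=\sum_kw_k$ is odd, lies in $[N_0,2N_0]$, and is $O(n)$. Let $\mathbf X^*$ be polygonal with these weights and with all $\sigma_i=1$.

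Put $\alpha:=2/\mu_e$ and $\beta:=2/\mu_o$. By Lemma 4 and Proposition 6,
$$
\|\mathbf X^*\|=\alpha>\beta>0,\qquad1-\beta/\alpha=O(q\eta).
$$
Give every agent of class $k$ the following opinion. Its first coordinate is $N^2a_k$, rounded away from zero to an odd integer. Its second coordinate is $N^2b_k$, rounded toward zero to an even integer. This defines $\mathbf Y_0$, and Lemma 7 gives the bound on its entries.

**The network stands still.** Let $\mathbf Y^*\in\mathbb R^{N\times 2}$ have row $\mathbf y_k^*$ for each agent of class $k$. A matrix $\mathbf Y(0)$ as in ii) satisfies $\|\mathbf Y(0)-N^2\mathbf Y^*\|_F=O(\sqrt N)$. Since $\|\mathbf X^*\|=\alpha$,
$$
N^{-2}\alpha^{-t}(\mathbf X^*)^t\mathbf Y(0)=\mathbf Y^*{\rm diag}\{1,(\beta/\alpha)^t\}+O(N^{-3/2})
$$
entrywise, for all $t\ge0$. For $t\le2^{n/10}$ the right-hand side is $\mathbf Y^*+o(1/q)$. By Lemma 7, the Gram matrix of its rows has sign pattern $\mathbf X^*$. Induction on $t$ gives $\mathbf X(t)=\mathbf X^*$ for $1\le t\le2^{n/10}$. This proves ii) and the lower bound in i).

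**There are no ties.** Suppose that an integer opinion matrix has odd first column and even second column. Then all inner products between its rows are odd, and hence nonzero. Multiplication by a $\pm1$ matrix of odd order $N$ preserves these parities. So the property holds for $N^t\mathbf Y(t)$ at all times.

**Balance is reached.** Let $(a_k(t),b_k(t))$ be the row of $N^t\mathbf Y(t)$ shared by class $k$. Since $w_{-k}=w_k$, the sequence $a_k(t)$ stays even in $k$, and $b_k(t)$ stays odd in $k$. Put $\chi_{kl}(t):=1$ if $|a_k(t)a_l(t)|>|b_k(t)b_l(t)|$, and $\chi_{kl}(t):=0$ otherwise.

The appraisals of class $k$ toward the classes $\pm l$ are ${\rm sgn}(a_k(t)a_l(t)\pm b_k(t)b_l(t))$. Pairing $l$ with $-l$ in (1) gives
$$
\begin{aligned}
|a_k(t+1)|&=\sum_lw_l\,\chi_{kl}(t)\,|a_l(t)|,\\
|b_k(t+1)|&=\sum_lw_l\,(1-\chi_{kl}(t))\,|b_l(t)|.
\end{aligned} \tag{11}
$$
Define $\chi^*_{kl}$ in the same way from $\mathbf a$ and $\mathbf b$. By Lemma 7, the same computation gives
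$$
\alpha|a_k|=\sum_lw_l\chi^*_{kl}|a_l|,\qquad\beta|b_k|=\sum_lw_l(1-\chi^*_{kl})|b_l|.
$$
We claim that, for all $k$ and $t$,
$$
|a_k(t)|\ge N^2\alpha^t|a_k|,\qquad|b_k(t)|\le N^2\beta^t|b_k|. \tag{12}
$$
At $t=0$ this follows from the rounding. If (12) holds at time $t$, then $\alpha>\beta$ implies $\chi_{kl}(t)\ge\chi^*_{kl}$. Then (11) gives (12) at time $t+1$.

Finally, $a_k=\langle\mathbf y_k^*,\mathbf y_0^*\rangle\ne0$ for every $k$. So (12) forces $\chi_{kl}(t)=1$ for all $k,l$ once $t$ is large. At that time the appraisals are ${\rm sgn}(a_k(t))\,{\rm sgn}(a_l(t))$, and the network is balanced. ∎

**Remark 9.** In this example $\alpha/N<2/3$ for large $n$, and $\|\mathbf Y(t)\|_F$ never increases. The equilibrium opinions are therefore nonzero but of size $O(N^{5/2}(2/3)^{2^{cN}})$. For exponentially long, the trajectory has a fixed unbalanced network and geometrically fading opinions, just like the vanishing example of [7]. The constant $c$ produced by the proof is very small, so the theorem is an asymptotic statement.

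The next result shows that, without ties, two topics cannot produce a delay worse than exponential in a power of $N$.

**Theorem 10 (Upper bound).** *There is an absolute constant $C_0$ with the following property. Let $N,B\ge2$, and let $\mathbf Y(0)\in\mathbb Z^{N\times2}$ have entries of modulus at most $B$ and a tie-free trajectory. Then $\mathbf X(t)$ is constant for*
$$
t\ge\exp(C_0N^5\log N)\log B .
$$
*In particular, $T$ is either infinite or at most this bound.*

*Proof.* Suppose that $\mathbf X(t)=\mathbf X$ for $t_0<t\le t_1$, and that $\mathbf X(t_1+1)\ne\mathbf X$. The matrix $\mathbf Q:=N^{t_0}\mathbf Y(t_0)$ has integer entries bounded by $BN^{t_0}$, and
$$
\mathbf X(t_0+u+1)={\rm sgn}(\mathbf X^u\mathbf Q\mathbf Q^\top\mathbf X^u),\qquad0\le u\le t_1-t_0 .
$$
If $t_1-t_0\ge2$, the sign patterns at $u=t_1-t_0$ and $u=t_1-t_0-2$ differ. Lemma 14 in the Appendix therefore gives
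$$
t_1+\log B\le\exp(O(N^4\log N))\,(t_0+\log B).
$$
By Lemma 3, there are fewer than $N$ changes. Iterating the inequality from $t_0=0$ proves the theorem. ∎

## 4. Long term behavior: permanent deadlocks

A small gap delays balance. When the gap closes exactly, the delay can become infinite.

**Lemma 11 (Robust deadlock).** *Suppose that $\mathbf X^*={\rm sgn}(\mathbf Y^*(\mathbf Y^*)^\top)$ has no zero entries and that $\mathbf X^*\mathbf Y^*=\|\mathbf X^*\|\mathbf Y^*$. Then every $\mathbf Y(0)$ sufficiently close to $\mathbf Y^*$ has $\mathbf X(t)=\mathbf X^*$ for all $t\ge1$.*

*Proof.* The map $\mathbf Y\mapsto\mathbf X^*\mathbf Y/\|\mathbf X^*\|$ fixes $\mathbf Y^*$ and does not increase Frobenius distances. It therefore preserves a small ball around $\mathbf Y^*$, on which the sign pattern is $\mathbf X^*$. On this ball it agrees with (1) up to a positive factor. ∎

For two topics, a multiple eigenvalue is also necessary.

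**Proposition 12 (Necessity of a multiple eigenvalue).** *Let $m=2$. If no polygonal network on $N$ agents has a multiple characteristic value, then $T<\infty$ for almost every $\mathbf Y(0)$.*

*Proof.* Almost every $\mathbf Y(0)$ satisfies
$$
\mathbf u^\top\mathbf Y(0)\mathbf Y(0)^\top\mathbf u'\ne0 \tag{13}
$$
for all nonzero $\mathbf u,\mathbf u'$ with real algebraic entries. Its trajectory is then tie-free. Suppose that $T=\infty$. By Lemma 3, $\mathbf X(t)$ equals a fixed polygonal matrix $\mathbf X$ for all $t>t_0$.

The nonzero eigenvalues of $\mathbf X$ are simple by assumption. No two of them are opposite. Indeed, the trace of the transfer matrix over a period is an odd polynomial in $\mu$, and it equals $2(-1)^r$ at every characteristic value. Hence, for $u\ge1$,
$$
N^{u}\mathbf Y(t_0+u)=\sum_\lambda\lambda^u\,\mathbf x_\lambda\mathbf u_\lambda^\top\mathbf Y(0),
$$
where the numbers $|\lambda|$ are distinct, the $\mathbf x_\lambda$ are eigenvectors of $\mathbf X$, and the $\mathbf u_\lambda$ have real algebraic entries.

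For each agent $i$, let $\lambda(i)$ be the eigenvalue of largest modulus with $[\mathbf x_\lambda]_i\mathbf u_\lambda\ne0$. By (13), for large $u$ the sign of $\langle\mathbf y_i,\mathbf y_j\rangle$ is the sign of the inner product of the terms indexed by $\lambda(i)$ and $\lambda(j)$. Agents with the same $\lambda(i)$ are therefore twins.

Now take the eigenvalue $\lambda$ of largest modulus with $\mathbf u_\lambda\ne0$. Since $\mathbf S$ has no zero entries, $\mathbf x_\lambda$ is nonzero on at least two classes. These classes would be twins, which contradicts the invertibility of $\mathbf S$. ∎

**Theorem 13 (Group sizes with almost sure balance).** *Let $\mathcal D\subset\mathbb R^{N\times m}$ be the set of initial conditions with $T=\infty$.*

*i) If $m\ge3$, then $\mathcal D$ has nonempty interior for $N\ge3$, and measure zero for $N\le2$.*

*ii) If $m=2$, then $\mathcal D$ has nonempty interior whenever $N$ does not divide $2048$, and measure zero whenever $N$ divides $8$.*

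*Proof.* We first apply Lemma 11 to three unbalanced configurations, appending zero columns when needed.

**An odd $q\ge3$ divides $N$.** Give $N/q$ agents the opinion $(\cos k\varphi,\sin k\varphi)$, for each $k=0,\dots,q-1$. The sign pattern is polygonal with equal weights. Both coordinates are eigenvectors of $\mathbf C$ for $2\sin\frac\pi{2q}$, which is its eigenvalue of smallest modulus. So Lemma 11 applies.

**$4$ divides $N$, and $m\ge3$.** Place $N/4$ agents at each vertex of a regular tetrahedron centered at the origin. The sign pattern between the vertices is $2\mathbf I-\mathbf 1\mathbf 1^\top$, with eigenvalues $2,2,2,-2$. The three coordinates sum to zero over the vertices, so they are eigenvectors for the eigenvalue $2$. Again Lemma 11 applies.

**$4096$ divides $N$.** By replicating agents, it suffices to take $N=4096$. Let $q=5$, $\mu=1/1350$, and
$$
(w_0,\dots,w_4)=(1242,\,1250,\,729,\,200,\,675).
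$$
These weights sum to $4096$, and $(\mu w_k)_k=(\frac{23}{25},\frac{25}{27},\frac{27}{50},\frac4{27},\frac12)$. Let $\mathbf y_0,\mathbf y_1$ be unit vectors at a counterclockwise angle of $\pi/3$, and set
$$
\mathbf y_2=\tfrac{25}{27}\mathbf y_1-\mathbf y_0,\qquad\mathbf y_3=-\tfrac12\mathbf y_1-\tfrac{27}{50}\mathbf y_0,\qquad\mathbf y_4=\tfrac{23}{25}\mathbf y_0-\mathbf y_1 .
$$
Direct substitution gives $\mathbf y_{k-1}+\mathbf y_{k+1}=\mu w_k\mathbf y_k$ for all $k$ modulo $5$. In particular, $\det(\mathbf y_k,\mathbf y_{k+1})$ is a positive constant. The products $\langle\mathbf y_k,\mathbf y_{k+1}\rangle$ are
$$
\tfrac12,\quad\tfrac{23}{54},\quad\tfrac{52}{675},\quad\tfrac{27}{625},\quad\tfrac{21}{50}.
$$
The five turning angles are thus acute, and so they sum to $2\pi$. By Lemma 2, the sign pattern is $\mathbf S$.

The resulting matrix $\mathbf X^*$ has the double eigenvalue $2/\mu=2700$. The squares of its eigenvalues sum to $4096^2<3\cdot2700^2$. Hence $\|\mathbf X^*\|=2700$, and Lemma 11 applies.

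These three cases give all the assertions about nonempty interior. For $N\le2$, the matrix $\mathbf X(1)$ is balanced unless it has a zero entry, which happens on a null set. It remains to verify the hypothesis of Proposition 12 for $N=4$ and $N=8$.

Let $\mu$ be a multiple characteristic value. Then every solution of the recurrence in (2) satisfies the periodicity condition. Consider the solution with $x_{k-1}=0$ and $x_k=1$.

- If $q=3$, the condition $x_{k+1}=-x_{k-2}$ reads $\mu w_k=1$. All weights are then equal, so $3$ divides $N$, which is false.
- If $q=5$, then $N=8$. With $L:=1/\mu$, the condition $x_{k+2}=x_{k-3}$ reads
$$
w_kw_{k+1}+Lw_{k+3}=L^2\qquad\text{for all }k.
$$
The weights are not all equal, so subtracting two of these equations shows that $L$ is rational. It is then an integer. If $L>0$, then $L>\max_kw_k\ge2$, which contradicts $2(2L)^2\le N^2$. If $L<0$, no two adjacent weights equal $1$, so the weights are $(1,2,1,2,2)$ up to rotation. An adjacent product equal to $2$ forces $L=-1$. The adjacent product equal to $4$ then requires a weight $3$, a contradiction.
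- If $q=7$, the weights are $(2,1,1,1,1,1,1)$ up to rotation. The identity $\mathbf E(2\mu)\mathbf E(\mu)^6=-\mathbf I$ would make $\mathbf E(2\mu)$ and $\mathbf E(\mu)$ commute, which is impossible for $\mu\ne0$. ∎

## 5. Conclusion

The finite convergence time in the bandwagon bias model can be exponential in the size of the group. This happens with only two topics, integer opinions of polynomial size, and a network that is complete at all times. Moreover, for any number $m\ge2$ of topics, balance is almost sure for only finitely many group sizes. These results are compatible with the experiments of [7], because they give no useful lower bound on the probability of slow or deadlocked initial conditions.

Two gaps remain. The logarithm of the worst-case time has been located only between order $N$, along the group sizes of Theorem 8, and order $N^5\log N$. For two topics, Theorem 13 also leaves undecided the eight group sizes $N=16,32,\dots,2048$.

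## Appendix

*Proof of Lemma 7.* Put $\mu:=\mu_e$. Let $\mathbf y_k\in\mathbb R^2$ solve $\mathbf y_{k+1}=\mu w_k\mathbf y_k-\mathbf y_{k-1}$, with $\mathbf y_0=(1,0)$ and $\mathbf y_1=(\mu M/2,1)$. Then $\det(\mathbf y_k,\mathbf y_{k+1})=1$. By (6) and Proposition 6, $\mathbf y_k-\mathbf y_k^*=O(q\eta)$ for $0\le k\le q$.

Set
$$
\xi_k:=\langle\mathbf y_k,\mathbf y_{k+1}\rangle-\mu M/2,\qquad\zeta_k:=\|\mathbf y_k\|^2-1 .
$$
Then $\xi_0=\zeta_0=0$, and $\zeta_1=(\mu M/2)^2\le26\mu$ for large $n$. Taking the inner product of the recurrence with $\mathbf y_k$, and with $\mathbf y_{k+1}-\mathbf y_{k-1}$, gives
$$
\xi_k+\xi_{k-1}=\mu(w_k-M)+\mu w_k\zeta_k,\qquad\zeta_{k+1}-\zeta_{k-1}=\mu w_k(\xi_k-\xi_{k-1}).
$$
Sum the first identity with alternating signs and use (5). Sum the second over indices of equal parity. For $1\le k\le q-1$ we get
$$
|\xi_k|\le26\mu+\sum_{j=1}^k\mu w_j|\zeta_j|,\qquad|\zeta_{k+1}|\le26\mu+\sum_{j=1}^k\mu w_j\big(|\xi_j|+|\xi_{j-1}|\big).
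$$
Order the unknowns as $\zeta_1,\xi_1,\zeta_2,\xi_2,\dots$. Each one is bounded in terms of earlier ones, with coefficient at most $\mu w_j$ on $|\zeta_j|$ and at most $\mu(w_j+w_{j+1})$ on $|\xi_j|$. These coefficients sum to at most $12$. By the discrete Gronwall inequality, all the unknowns have modulus at most $26e^{12}\mu<\mu M/200$.

It follows that $\|\mathbf y_k^*\|=1+o(1)$. Write the counterclockwise angle from $\mathbf y_k^*$ to $\mathbf y_{k+1}^*$ as $\frac\pi2-\varepsilon_k$. Then
$$
\tan\varepsilon_k=\frac{\mu M}2+\xi_k+O(q\eta).
$$
Since $\mu\in\mathcal I$, this gives $1/q\le\varepsilon_k\le2/q$ for large $n$.

Because $\mathbf y_q^*=\mathbf y_0^*$ and $q\equiv1\pmod4$, we have $\sum_k\varepsilon_k\equiv\frac\pi2\pmod{2\pi}$. The sum lies in $[1,2]$, so it equals $\frac\pi2$. Lemma 2 completes the proof. ∎

The last lemma is a standard Liouville-type estimate for linear recurrences with real roots.

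**Lemma 14 (Last sign change).** *Let $N\geq2$, let $\mathbf X\in\{-1,1\}^{N\times N}$ be symmetric, and let $\mathbf Q$ be an integer matrix with $N$ rows and $\|\mathbf Q\|_F^2\le H$, where $H\ge2$. For $e\in\{0,1\}$, the sign of*
$$
G(s):=[\mathbf X^{2s+e}\mathbf Q\mathbf Q^\top\mathbf X^{2s+e}]_{ij}
$$
*is constant for $s\ge\exp(O(N^4\log N))\log H$.*

*Proof.* By the spectral theorem, for $s\ge1$,
$$
G(s)=\sum_\nu c_\nu\nu^s,\qquad|c_\nu|\le N^4H .
$$
Here $\nu$ runs over the $d\le N^2$ distinct nonzero numbers $(\lambda\lambda')^2$, where $\lambda,\lambda'$ are eigenvalues of $\mathbf X$. These numbers are algebraic integers in $(0,N^4]$, and they form a set closed under conjugation.

The difference of two of them is a nonzero algebraic integer with at most $d^2$ conjugates, each of modulus at most $N^4$. So it has modulus at least $N^{-4N^4}$.

If all $c_\nu$ vanish there is nothing to prove. Otherwise let $\nu$ be the largest with $c_\nu\ne0$. The polynomial $\prod_{\nu'\ne\nu}(x-\nu')=\sum_j\kappa_jx^j$ has coefficients in $\mathbb Z[\nu]$, and
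$$
c_\nu\,\nu\prod_{\nu'\ne\nu}(\nu-\nu')=\sum_j\kappa_jG(j+1).
$$
This number is a nonzero algebraic integer. Its conjugates are the corresponding expressions for the conjugates of $\nu$. There are at most $d$ of them, each of modulus at most $HN^{4+4d}$. Hence
$$
|c_\nu|\ge H^{-N^2}N^{-12N^4}.
$$
Every smaller $\nu'$ satisfies $\nu'/\nu\le1-N^{-4N^4-4}$. The term $c_\nu\nu^s$ therefore dominates the sum of all the others in the stated range. ∎
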